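# Distributed Perceptron over Noisy Links Samples the Version Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classifier the semi-asynchronous distributed perceptron of Jain, Raj, Prakash and Varma holds after many rounds over noisy links. We show that under white channel noise of any positive power, the unmodified algorithm is a sampler. The direction of the server model converges in law to the uniform distribution on the *version space*, the set of classifiers consistent with all clients' data. Under their fresh-participation condition, this limit does not depend on the staleness profile, the data partition, the local training rule, or the participation rates. We give a convergence rate that depends on the data only through the radius and the margin. We also couple the server model to a reflected Brownian motion with logarithmic error, which is the optimal order. With a bounded number of local epochs the server model never stabilizes, but a weighted average of its directions converges almost surely to the Bayes point and is eventually always correct. Finally, we compute the asymptotic number of mistakes on each facet of the version space.

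## I. Introduction

A separable dataset has many perfect classifiers. The perceptron reaches one after at most $R^2/\gamma^2$ updates [1], and so does its distributed version, iterative parameter mixing (IPM) [2]. Which one it reaches depends on the order and placement of the examples. Jain, Raj, Prakash and Varma [3] extended IPM to stale updates, intermittent clients and noisy links. They bound the expected weighted mistakes in $A$ rounds by $SR^2/\gamma^2+\sqrt{SAV}/\gamma$, where $S-1$ is the mean staleness and $V$ is the noise energy. They also prove that the server model stabilizes when $V=0$. We ask what classifier the server holds when $V>0$. Noise accumulates, so the model grows like $\sqrt t$ while each correction keeps a fixed size. On the scale of the model, the clients come to act as a reflecting wall around the set of correct classifiers.

The distribution that results is a classical target. A uniform draw from the version space is the *Gibbs classifier*, a posterior sample under a uniform prior on directions. Its mean is the *Bayes point* [4], [6]. Both are computed by purpose-built methods such as billiards [5], [6]. Perceptrons have served as heuristic substitutes. Herbrich, Graepel and Campbell [6] average perceptrons trained on permuted data. Berg and Engel [7] add a Gaussian vector at each mistake and find numerical agreement with Gibbs learning curves. Both procedures halt on entering the version space, and neither is proved to sample it uniformly. Channel noise continues after the model is correct, and this is what produces an exact limit.

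Langevin sampling is the other neighboring subject. Liu and Simeone [8] use channel noise to drive federated Langevin Monte Carlo, with power control and a smooth, strongly convex potential. Projected Langevin and projected Euler schemes handle hard constraints [9]–[11], but project exactly onto the whole feasible set at every step. Here no participant knows that set. Each client makes fixed-size corrections, on its own constraints, to an outdated model. Our two rates have the same exponents that Słomiński [11] obtains with exact projection for convex sets and for polyhedra. We borrow Tanaka's comparison argument [12] and an invariant set from the theory of polyhedral reflection [13]–[15], and show that both survive stale averaging. To our knowledge, no earlier result proves that a perceptron algorithm samples the version space.

**Our Contributions.**

- We prove that the server's direction becomes uniform on the version space. After $u$ units of a clock that the server can compute, the Wasserstein error is $O(u^{-1/4}\sqrt{\log u})$ uniformly over datasets of given radius and margin. For each fixed dataset it is $O(u^{-1/2}\log u)$.
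- We couple the server model to reflected Brownian motion with error $O(\log t)$, and show that this order cannot be improved.
- We settle stabilization over white links. It fails for the server model with bounded local work, and holds for a running average that converges to the Bayes point.
- We show that the asymptotic updates on each facet of the version space are proportional to its solid angle.

## II. System Model and the Noise Clock

The algorithm is that of [3]. We represent an example $(x,y)$ by $z=yx\in\mathbb R^D$, with $D\ge2$. Each of $m$ clients holds finitely many examples, and $\mathcal Z$ is the set of all of them.

**Definition 1 (Margin, radius and version cone).** We assume that $\|z\|\le R$ and $\langle w^\star,z\rangle\ge\gamma>0$ for all $z\in\mathcal Z$, for some unit vector $w^\star$. The *version cone* is
$$\mathcal W=\{w:\langle w,z\rangle\ge0\ \text{ for all } z\in\mathcal Z\}.$$
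A model is *correct* if all these inequalities are strict.

### A. Staleness-profile aggregation

The server model is $w_t$, with $w_t=0$ for $t\le0$. In round $t$, updates arrive from a set $\mathcal A_t$ of clients, with total stalenesses $s_{i,t}\in\{0,\dots,\tau\}$.

Client $i$ starts from $w^{(0)}_{i,t}=w_{t-s_{i,t}}+\delta_{i,t}$. It makes at least one full pass over its data, in any order, adding $z$ to its iterate $w$ whenever $\langle w,z\rangle\le0$. Its iterate after $p$ updates is $w^{(p)}_{i,t}$. It returns $w_{i,t}$ after $k_{i,t}$ updates.

Fix a probability vector $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_\tau)$. Let $\mathcal B_{s,t}$ be the set of arrivals of staleness $s$, and give each of them weight $\mu_{i,t}=\alpha_s/|\mathcal B_{s,t}|$. The server sets
$$w_{t+1}=\sum_{i\in\mathcal A_t}\mu_{i,t}(w_{i,t}+\xi_{i,t})+\sum_{s:\,\mathcal B_{s,t}=\emptyset}\alpha_s w_{t-s}.\tag{1}$$

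Let $\kappa_t^z$ be the $\mu$-weighted number of updates on $z$ in round $t$. Put $\kappa_t=\sum_z\kappa^z_t$, $K^z_A=\sum_{t<A}\kappa^z_t$ and $K_A=\sum_zK^z_A$. Define
$$\Delta_t=\sum_z\kappa_t^z z,\qquad \eta_t=\sum_{i\in\mathcal A_t}\mu_{i,t}(\delta_{i,t}+\xi_{i,t}),\qquad M_t=\sum_{r<t}\eta_r .$$
Then (1) reads $w_{t+1}=\sum_s\alpha_sw_{t-s}+\Delta_t+\eta_t$. As in [3], let $c_j=\sum_{s\ge j}\alpha_s$ and $S=\sum_jc_j=1+\sum_s s\alpha_s$. Telescoping gives
$$Z_t:=\sum_{j=0}^\tau c_jw_{t-j}=M_t+\sum_{r<t}\Delta_r.\tag{2}$$

Let $H_t$ be the history before round $t$, and let $\mathcal F_t$ add the arrivals and stalenesses of round $t$. The schedule may depend on the history, subject to the liveness condition of [3]:

**(L1)** $\alpha_0>0$, and $\mathbb P(i\in\mathcal B_{0,t}\mid H_t)\ge p_{\min}>0$ for all $i$ and $t$.

### B. Noise model

**Definition 2 (White links).** Given $\mathcal F_t$, the vectors $\delta_{i,t}$ are independent $\mathcal N(0,\sigma_{\rm dl}^2I/D)$. Given also these vectors and the local computations, the $\xi_{i,t}$ are independent $\mathcal N(0,\sigma_{\rm ul}^2I/D)$. We assume $V=\sigma_{\rm dl}^2+\sigma_{\rm ul}^2>0$ and write $\sigma^2=V/D$.

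With $\beta=1/(2\sqrt V)$, Jensen's inequality over the coordinates gives
$$\mathbb E[e^{\beta\|\delta_{i,t}\|}\mid\mathcal F_t]\le2,\qquad \mathbb E[e^{\beta\|\xi_{i,t}\|}\mid\mathcal F_t,w_{i,t}]\le2.\tag{3}$$

The *noise clock* and its inverse are
$$Q_t=\sum_{r<t}\sum_{i\in\mathcal A_r}\mu_{i,r}^2,\qquad t(u)=\max\{t:Q_t\le u\}.$$
Given $\mathcal F_t$, the vector $\eta_t$ is $\mathcal N(0,\sigma^2(Q_{t+1}-Q_t)I)$. Each increment of $Q$ is at most $1$. By (L1), it is at least $(\alpha_0/m)^2$ with conditional probability at least $p_{\min}$. So the clock grows linearly in the number of rounds.

Throughout, (L1) and white links are assumed. Constants $C,c$ depend only on $R,\gamma,V,m,\boldsymbol\alpha,p_{\min}$, and not on $D$ or $|\mathcal Z|$. Constants $C_{\mathcal Z}$ may also depend on the dataset.

## III. Limit Law of the Server Classifier

### A. Performance metric

A classifier is determined by $\operatorname{dir}(w)=w/\|w\|$, where $\operatorname{dir}(0)=0$. Let $U$ be uniform on the unit vectors of $\mathcal W$. We compare laws in the Euclidean Wasserstein-1 distance $d_1$.

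We use the following theorem of Tanaka [12]. For every continuous path $b$ with $b(0)\in\mathcal W$, there is a unique pair of continuous paths $(X,L)$ such that:

- $X=b+L$ stays in $\mathcal W$;
- $L(0)=0$, and $L$ has locally finite variation $|L|$;
- for $|L|$-almost every $u$, the direction $dL/d|L|$ is a nonnegative combination of those $z$ with $\langle X(u),z\rangle=0$.

The *reflection* $X$ depends continuously on $b$, uniformly on compact intervals. By the margin condition, $\langle w^\star,L\rangle$ is nondecreasing and $|L|\le(R/\gamma)\langle w^\star,L\rangle$.

### B. Main theorem

**Theorem 1 (The server samples the version space).** For every $u\ge2$,
$$d_1\big(\operatorname{dir}(w_{t(u)}),\,U\big)\le\min\Big\{C\,\frac{\sqrt{\log u}}{u^{1/4}},\ \ C_{\mathcal Z}\,\frac{\log u}{\sqrt u}\Big\}.\tag{4}$$
Moreover, on an enlarged probability space there is a standard Brownian motion $B$ such that the reflection $X$ of $\sigma B$ satisfies
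$$\|Sw_t-X(Q_t)\|\le C_{\mathcal Z}\,\Xi\,\log(t+2)\qquad\text{for all }t\ge0,\tag{5}$$
where $\Xi$ is a random variable with exponential tails.

**Remark 1 (Special cases and interpretation).** The limit depends on the data only through $\mathcal W$. Duplicating an example, rescaling it, or moving it to a client that participates more often does not change the limit. The theorem applies in particular to synchronous IPM and to a single client.

If $Q_A/A\to q$ in probability, as for a schedule that is i.i.d. across rounds, the clock is unnecessary. By (5), (12) below and path continuity, $Sw_A/(\sigma\sqrt{qA})$ converges in law to a standard Gaussian conditioned on $\mathcal W$.

## IV. Proof of Theorem 1

We first show that the server model stays within logarithmic distance of $\mathcal W$. We then show deterministically that any run with this property follows the reflection of its own noise.

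### A. Single-client inequalities

Let $\mathcal P=\{w:\langle w,z\rangle\ge R^2\ \forall z\in\mathcal Z\}\subset\mathcal W$ and $f(w)=\operatorname{dist}(w,\mathcal P)$. The function $f$ is convex and 1-Lipschitz.

**Lemma 1 (Local progress).**

(a) A perceptron update never increases $f$.

(b) If a client starts from $w$ and holds an example $z$ with $\langle w,z\rangle\le-a<0$, then its output $w'$ satisfies $f(w')^2\le f(w)^2-a$.

(c) If $w\notin\mathcal P$, some $z\in\mathcal Z$ has $\langle w,z\rangle\le R^2-\gamma f(w)$.

*Proof.* Let $\bar w$ be the projection of $w$ on $\mathcal P$. If $\langle w,z\rangle\le0$, expanding $\|w+z-\bar w\|^2$ gives
$$f(w+z)^2\le f(w)^2-R^2-2|\langle w,z\rangle|.$$
This proves (a).

For (b), suppose the client has made $p$ updates when it first reaches $z$. These have reduced $f^2$ by at least $pR^2$, which suffices if $pR^2\ge a$. Otherwise the margin on $z$ is at most $pR^2-a<0$, and the update on $z$ gains a further $2(a-pR^2)$.

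For (c), let $a=-\min_z\langle w,z\rangle>-R^2$. Then $w+(a+R^2)w^\star/\gamma\in\mathcal P$, so $\gamma f(w)\le a+R^2$. ∎

### B. Global recursion in expectation

The next lemma is an exponential drift argument in the style of Hajek [16].

**Lemma 2 (Confinement).** We have $\sup_t\mathbb E\,e^{c f(w_t)}\le C$.

*Proof.* Let $\phi=e^{\lambda f}$ with $0<\lambda\le\beta/2$. This function is convex. The constants below do not depend on $\lambda$.

*Noise.* If $\zeta$ is centered and $\mathbb Ee^{\beta\|\zeta\|}\le2$, then for every $w$,
$$\mathbb E\,\phi(w+\zeta)\le(1+C\lambda^2)\phi(w)+2e.\tag{6}$$
When $f(w)<1/\lambda$, this follows from $\phi(w+\zeta)\le e^{1+\beta\|\zeta\|}$. Otherwise put $Y=f(w+\zeta)-f(w)$, so that $|Y|\le\|\zeta\|$. Comparing with the projection of $w$ on $\mathcal P$ gives $\mathbb Ef(w+\zeta)^2\le f(w)^2+\mathbb E\|\zeta\|^2$. Hence
$$\mathbb EY\le\frac{\mathbb E\|\zeta\|^2}{2f(w)}\le C\lambda.$$
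Now use $e^{\lambda Y}\le1+\lambda Y+\frac12\lambda^2\|\zeta\|^2e^{\beta\|\zeta\|/2}$.

*Correction.* Put $r_0=(\log4)/\beta$ and $f_0=r_0+2R(R+r_0)/\gamma$. Suppose $f(w_t)\ge f_0$. Choose, as a function of $H_t$, a client $i$ holding the example in Lemma 1(c). By (L1) and (3), with conditional probability at least $p_{\min}/2$ this client arrives fresh and $\|\delta_{i,t}\|\le r_0$. On that event, Lemma 1(b) gives
$$f(w^{(0)}_{i,t})-f(w_{i,t})\ge\frac{\gamma f(w_t)-R^2-Rr_0}{2(f(w_t)+r_0)}\ge\frac\gamma4 .$$
Also $\phi(w^{(0)}_{i,t})\ge\phi(w_t)/2$ on that event. So the client reduces $\phi$ by at least $c\lambda\phi(w_t)$, and its weight is at least $\alpha_0/m$. No other client increases $\phi$.

*Recursion.* Apply convexity to (1), then (6) on the uplink, then the correction bound, then (6) on the downlink. Since $\phi\le C$ on $\{f<f_0\}$, we get
$$\mathbb E\phi(w_{t+1})\le(1+C\lambda^2)^2\sum_s\alpha_s\mathbb E\phi(w_{t-s})-c\lambda\,\mathbb E\phi(w_t)+C.$$
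Choose $\lambda$ so small that $c\lambda\le\alpha_0$ and $(1+C\lambda^2)^2-c\lambda<1$. The coefficients of the recursion are then nonnegative and sum to less than one. Since $f(0)\le R^2/\gamma$, the sequence is bounded by a constant. ∎

### C. Lyapunov potentials and tracking

The following set and its construction come from the Lipschitz theory of polyhedral reflection [13]–[15]. We include a proof of the form we need.

**Lemma 3 (Invariant set).** There is a compact convex set $\Omega=-\Omega$ containing $0$, depending only on $\mathcal Z$, such that for all $\varepsilon>0$, $\theta\ge0$ and $z\in\mathcal Z$,
$$v\in\varepsilon\Omega,\quad\langle v+\theta z,z\rangle\le\varepsilon\quad\Longrightarrow\quad v+\theta z\in\varepsilon\Omega .$$

*Proof.* By scaling, take $\varepsilon=1$. Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\mathcal Z$, including $\{0\}$. Let $a>0$ be the least distance from a point of $\mathcal Z$ to a member of $\mathcal E$ not containing it. Set $\rho_0=0$ and $\rho_{k+1}^2=\rho_k^2+(1+R\rho_k)^2/a^2$. Define
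$$\Lambda(v)=\max_{E\in\mathcal E}\big\{\operatorname{dist}(v,E)^2+\rho_{\dim E}^2\big\},\qquad\Omega=\{\Lambda\le\rho_D^2\}.$$
The function $\Lambda$ is convex and even, $\Lambda(v)\ge\|v\|^2$, and $\Lambda(0)\le\rho_D^2$.

Suppose $|\langle v,z\rangle|\le1$. We claim that some maximizing $E$ contains $z$. Let $E$ be a maximizer of dimension $k$ with $z\notin E$, and let $P_E$ be the projection on it. Comparison with $\{0\}$ gives $\|P_Ev\|\le\rho_k$. So $z'=z-P_Ez$ satisfies $|\langle v,z'\rangle|\le1+R\rho_k$ and $\|z'\|\ge a$. Passing to $E+\mathbb Rz$ lowers the squared distance by $\langle v,z'\rangle^2/\|z'\|^2\le\rho_{k+1}^2-\rho_k^2$. Thus $E+\mathbb Rz$ is also a maximizer.

The term of a subspace containing $z$ is constant along $v+\mathbb Rz$. So every point with $|\langle v,z\rangle|\le1$ minimizes $\Lambda$ on its line in direction $z$.

Now take $v$ and $\theta$ as in the statement, and choose $\theta'\ge\theta$ with $\langle v+\theta'z,z\rangle=1$. Then $\Lambda(v+\theta'z)\le\Lambda(v)$, and convexity finishes the proof. ∎

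The next lemma is deterministic. It holds for any times $0=Q_0\le Q_1\le\cdots$ and any continuous $b$ with $b(0)=0$. Let $(X,L)$ be the reflection pair of $b$, and put
$$e_t=1+\max_{r\le t}\Big\{\operatorname{dist}(w_r,\mathcal W)+\max_{i\in\mathcal A_r}(\|\delta_{i,r}\|+\|\xi_{i,r}\|)+\sup_{u\in[Q_r,Q_{r+1}]}\|b(u)-M_r\|\Big\}.$$

**Lemma 4 (Tracking).** Let $u\in[Q_t,Q_{t+1}]$, and let $w$ be $w_t$ or any local iterate of round $t$. Then
$$\|Sw-X(u)\|\le C_{\mathcal Z}\,e_t,\qquad\Big\|\sum_{r<t}\Delta_r-L(u)\Big\|\le C_{\mathcal Z}\,e_t,\tag{7}$$
$$\|Sw_t-X(u)\|\le C\big(e_t+\sqrt{e_t\|L(u)\|}\big).\tag{8}$$

*Proof.* Fix a horizon $A$. We prove the bounds for all $t\le A$ with $e_A$ in place of $e_t$, which suffices.

*Step 1: Removing the noise.* Define $h_n$ by
$$\sum_{n\ge0}h_n\theta^n=\frac1{1-\sum_s\alpha_s\theta^{s+1}}=\frac1{(1-\theta)\sum_jc_j\theta^j}.$$
Since $\alpha_0>0$, the only pole in the closed unit disc is the simple pole at $1$. Hence $\sum_n|h_n-1/S|\le C$.

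Let $N_t=\sum_{r<t}h_{t-1-r}\eta_r$. Then $N_{t+1}=\sum_s\alpha_sN_{t-s}+\eta_t$ and $\sum_jc_jN_{t-j}=M_t$. Also $\|N_{t-j}-b(u)/S\|\le Ce_A$ for $0\le j\le\tau$ and $u\in[Q_t,Q_{t+1}]$. Define the discrepancies
$$v_r(u)=w_r-N_r-\frac{L(u)}S,\qquad v^{(p)}_{i,t}(u)=w^{(p)}_{i,t}-\delta_{i,t}-N_{t-s_{i,t}}-\frac{L(u)}S .$$
For such $j$ and $u$, each of $v_{t-j}(u)$ and $v^{(p)}_{i,t}(u)$ is within $Ce_A$ of the corresponding $w-X(u)/S$. Moreover $v^{(0)}_{i,t}=v_{t-s_{i,t}}$, and (1) and (2) give
$$v_{t+1}=\sum_i\mu_{i,t}v^{(k_{i,t})}_{i,t}+\sum_{s:\,\mathcal B_{s,t}=\emptyset}\alpha_sv_{t-s},\qquad\sum_jc_jv_{t-j}(u)=\sum_{r<t}\Delta_r-L(u).\tag{9}$$

*Step 2: Two sign conditions.* Let $\varepsilon=Ce_A$ with $C$ large. For $u\in[Q_t,Q_{t+1}]$ and $0\le j\le\tau$:

(i) If a client updates on $z$ from $w^{(p)}_{i,t}$, then $\langle v^{(p)}_{i,t}(u)+z,z\rangle\le\varepsilon$. This holds because $\langle w^{(p)}_{i,t},z\rangle\le0\le\langle X(u),z\rangle$.

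(ii) If $\langle X(u),z\rangle=0$, then $\langle v_{t-j}(u),z\rangle>-\varepsilon$. This holds because $\langle w_{t-j},z\rangle\ge-Re_A$.

*Step 3: Proof of (7).* We show by induction on $t$ that $v_{t-j}(u)\in\varepsilon\Omega$ for all $j\le\tau$ and $u\in[Q_t,Q_{t+1}]$. At $t=u=0$ all these vectors vanish.

Suppose $v=v_{t-j}(u_0)\in\varepsilon\Omega$, and let $I=\{z:\langle X(u_0),z\rangle=0\}$. For $u$ slightly larger than $u_0$, only constraints in $I$ can be active. So $v_{t-j}(u)=v-\sum_{z\in I}\theta_zz$ with $\theta_z\ge0$. The sum $\theta=\sum_z\theta_z$ tends to $0$ as $u\downarrow u_0$, by the margin condition and the continuity of $L$.

By (ii) and Lemma 3 applied to $-v$, each point $v-\theta z$ with $z\in I$ lies in $\varepsilon\Omega$ when $\theta$ is small. The vector $v_{t-j}(u)$ is a convex combination of these points. Since $\Omega$ is closed, membership therefore extends from $Q_t$ to all of $[Q_t,Q_{t+1}]$.

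By (i) and Lemma 3, every $v^{(p)}_{i,t}(u)$ lies in $\varepsilon\Omega$ too. By (9) and convexity, so does $v_{t+1}(Q_{t+1})$. This completes the induction. Since $\Omega$ is bounded, both parts of (7) follow.

*Step 4: Proof of (8).* Let $\Psi=\sum_jc_j\|v_{t-j}(u)\|^2$. While $u$ increases with $t$ fixed, (ii) and the margin condition give
$$d\Psi=-\frac2S\sum_jc_j\langle v_{t-j},dL\rangle\le\frac{2\varepsilon}\gamma\,d\langle w^\star,L\rangle .$$
When $t$ advances at $u=Q_{t+1}$, the change in $\Psi$ is $\|v_{t+1}\|^2-\sum_s\alpha_s\|v_{t-s}\|^2$. By (i), each local update raises a squared norm by at most $2\varepsilon$. By (9) and Jensen's inequality, the change is at most $2\varepsilon\kappa_t$. Thus
$$\Psi\le2\varepsilon\big(K_t+\|L(u)\|/\gamma\big).$$
By (9) and Cauchy–Schwarz,
$$\gamma K_t\le\Big\|\sum_{r<t}\Delta_r\Big\|\le\|L(u)\|+\sqrt{S\Psi}.$$
Solving gives $\sqrt\Psi\le2\varepsilon\sqrt S/\gamma+2\sqrt{\varepsilon\|L(u)\|/\gamma}$. Since $\|v_t(u)\|\le\sqrt\Psi$, (8) follows. ∎

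### D. Brownian coupling and conclusion

*The coupling.* Join the points $(Q_t,M_t/\sigma)$ by independent Brownian bridges. Given the past and $\mathcal F_t$, the piece on $[Q_t,Q_{t+1}]$ is a Brownian motion run for a known time. Since $Q_t\to\infty$, the concatenation $B$ is a standard Brownian motion. Apply Lemma 4 with $b=\sigma B$.

Each of the three terms inside the maximum defining $e_t$ has an exponential moment bounded uniformly in $r$. This follows from Lemma 2, from (3), and from Jensen's inequality over the coordinates of the bridge. A union bound over $r$ gives
$$e_t\le\Xi\log(t+2)\ \text{ for all }t,\qquad\mathbb P(\Xi>x)\le Ce^{-cx}.\tag{10}$$
With (7), this proves (5).

By (L1), $\mathbb E\,t(u)\le Cu$ for $u\ge2$. Since $\log(t+2)\le\log u+\log^+((t+2)/u)$, we obtain for each $p\ge1$
$$\|e_{t(u)}\|_{L^p}\le C_p\log u.\tag{11}$$

*The law of $X$.* Let $G_{\mathcal W}$ be a standard Gaussian vector conditioned on $\mathcal W$. We claim that
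$$X(u)\overset d=\sigma\sqrt u\,G_{\mathcal W}.\tag{12}$$
This is a standard consequence of scaling; see [17] for related formulas. We derive it from the following fact [12], [10, §2]. On a closed convex set with nonempty interior, the normally reflected equation $dY=dB-\frac12Y\,ds+dL$ has a unique solution, and the standard Gaussian law conditioned on the set is invariant for it.

Take $Y$ stationary on $\mathcal W$ and $a>0$. Put $X^a(u)=\sqrt{a+u}\,Y(\log(1+u/a))$. The drift cancels by Itô's formula, and normal directions of a cone are invariant under scaling. So $X^a$ is the reflection of a standard Brownian motion started at $\sqrt a\,Y(0)$.

Two reflections with the same driving increments cannot move apart, because $\langle X-X',dL-dL'\rangle\le0$. So $X^a$ stays within $\sqrt a\,\|Y(0)\|$ of the reflection started at $0$. Letting $a\to0$ proves (12).

*The Wasserstein bound.* By (12), $\operatorname{dir}X(u)$ has the law of $U$. Both $\|X(u)\|^2$ and $\|\sigma B(u)\|^2$ have the law of $Vu\chi^2_D/D$. Hence, uniformly in $D\ge2$,
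$$\|L(u)\|_{L^p}\le C_p\sqrt u,\qquad\big\|\,\|X(u)\|^{-1}\big\|_{L^{3/2}}\le C/\sqrt u .$$
Using $\|\operatorname{dir}x-\operatorname{dir}y\|\le2\|x-y\|/\|y\|$ and Hölder's inequality,
$$\mathbb E\|\operatorname{dir}w_{t(u)}-\operatorname{dir}X(u)\|\le\frac C{\sqrt u}\,\|Sw_{t(u)}-X(u)\|_{L^3}.\tag{13}$$
Inserting (8) or (7), together with (11), bounds the right side by each of the two terms in (4). ∎

**Remark 2 (Non-Gaussian links).** Lemmas 1–4 use only zero conditional means and (3), for some $\beta>0$. For any such noise, take $Q_t=t$ and let $b$ interpolate $M$ linearly. Then $Sw_t$ is within $O(\log t)$ of the reflection of $b$, almost surely. If $b(A\,\cdot)/\sqrt A$ converges in law to a nondegenerate isotropic Brownian motion, continuity of reflection and (12) again give $\operatorname{dir}(w_A)\Rightarrow U$.

## V. Stabilization in the Noisy Case

Theorem 1 concerns one round at a time. We now consider the whole trajectory. For $Q_A>0$, the server can maintain the running average
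$$\widehat w_A=\frac1{\log(1+Q_A)}\sum_{t<A}\log\!\Big(\frac{1+Q_{t+1}}{1+Q_t}\Big)\operatorname{dir}(w_t).$$
It is never sent to the clients. The logarithmic weights are those of the almost sure central limit theorem [18].

**Theorem 2 (Only the average stabilizes).**

(a) Almost surely, $\widehat w_A$ converges to the Bayes point $\mathbb E[U]$, and $\widehat w_A$ is correct for all large $A$.

(b) Suppose $k_{i,t}\le\bar k$ for all $i,t$, as when the number of local epochs is bounded. Then there is $c'>0$, depending on the instance, such that
$$\mathbb P\Big(\max_{t\le A}\operatorname{dist}(w_t,\mathcal W)\ge c'\log A\Big)\to1 .$$
In particular, $w_t$ is incorrect infinitely often, almost surely.

**Remark 3 (Optimality).** By (b), no process that stays in $\mathcal W$ can approximate $Sw_t$ with error $o(\log t)$. So the order in (5) is optimal. Some restriction is needed in (b): one client that trains to convergence over a noiseless uplink always returns a correct model.

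*Proof.* (a) We have
$$\widehat w_A=\frac1{\log(1+Q_A)}\int_0^{Q_A}\operatorname{dir}(w_{t(u)})\,\frac{du}{1+u}.$$
The bound obtained from (13) is integrable against $du/(1+u)$ on $[2,\infty)$. So replacing $w_{t(u)}$ by $X(u)$ changes the integral by an almost surely bounded amount.

The maps $B\mapsto e^{-s/2}B(e^s\,\cdot)$ form an ergodic measure-preserving flow on Wiener space, and they commute with reflection. Hence $s\mapsto\operatorname{dir}X(e^s)$ is stationary and ergodic. Birkhoff's theorem gives $\widehat w_A\to\mathbb E[U]$. The limit is correct because $\langle U,z\rangle>0$ almost surely for each $z$, and correctness is an open condition.

(b) Here constants may depend on the instance. Call round $t$ *close* if $\langle Z_t,z\rangle\le(\log A)^{2/3}$ for some $z\in\mathcal Z$.

*Step 1: There are many close rounds.* With probability tending to one, all noise vectors up to round $A$ have norm $O(\sqrt{\log A})$. Also $\|\Delta_t\|\le R\bar k$. Compare $w_t=\sum_{r<t}h_{t-1-r}(\Delta_r+\eta_r)$ with (2). This shows that every local iterate of a round $t\le A$ is within $O(\sqrt{\log A})$ of $Z_t/S$. So for large $A$, every such round containing a mistake is close.

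By (L1), $Q_{\lfloor A/2\rfloor}\ge cA$ with probability tending to one. On that event, (7) and (10) give
$$RK_{\lfloor A/2\rfloor}\ge\langle w^\star,L(cA)\rangle-C_{\mathcal Z}\Xi\log A .$$
The first term has the law of $\sqrt{cA}\,\langle w^\star,L(1)\rangle$. It is almost surely positive, because $B$ leaves $\mathcal W$ immediately. Since $\kappa_t\le\bar k$, with probability tending to one there are at least $A^{1/3}$ close rounds before $A/2$.

*Step 2: One of them starts a long excursion.* By (L1) and Gaussianity, there is $p_0\in(0,1)$ such that for every $z$ and $t$,
$$\mathbb P\big(\langle\eta_t,z\rangle\le-R^2\bar k-1\mid H_t\big)\ge p_0 .$$
Let $n=\lfloor\log A/(4\log(1/p_0))\rfloor$. Start a trial at each close round that is not part of an earlier trial, and fix an example $z$ witnessing closeness. The trial lasts $n$ rounds and succeeds if the displayed event occurs in each. Its conditional success probability is at least $p_0^n\ge A^{-1/4}$.

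By Step 1, with probability tending to one at least $\lfloor A^{1/3}/n\rfloor$ trials start before $A/2$. The probability that this many trials start and all fail is at most $(1-A^{-1/4})^{\lfloor A^{1/3}/n\rfloor}\to0$.

By (2), a successful trial ends at a round $t\le A$ with $\langle Z_t,z\rangle\le(\log A)^{2/3}-n$. Since $Z_t/S$ is a convex combination of server models, one of them is at distance at least $(n-(\log A)^{2/3})/(SR)$ from $\mathcal W$. This proves the limit. It follows that $\sup_t\operatorname{dist}(w_t,\mathcal W)=\infty$ almost surely. ∎

## VI. Location of the Mistakes

For a cone $\mathcal G$, let $\omega(\mathcal G)$ be its solid angle, that is, its standard Gaussian measure within its own linear span. For a facet $F$ of $\mathcal W$, let $n_F$ be the inward unit normal. Let $\mathcal Z_F$ be the set of examples that are positive multiples of $n_F$.

**Theorem 3 (Mistakes measure the facets).** For every facet $F$,
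$$\lim_{u\to\infty}\frac1{\sqrt u}\sum_{z\in\mathcal Z_F}\|z\|\,\mathbb E[K^z_{t(u)}]=\frac{\sigma}{\sqrt{2\pi}}\,\frac{\omega(F)}{\omega(\mathcal W)}.$$
If $z$ belongs to no $\mathcal Z_F$, then $\mathbb E[K^z_{t(u)}]=o(\sqrt u)$.

*Proof.* *Step 1: Mistake measures.* Define measures on $\mathcal W$ by
$$\nu_u^z(\cdot)=u^{-1/2}\,\mathbb E\sum_{t<t(u)}\kappa_t^z\,\mathbf 1\{X(Q_t)/\sqrt u\in\cdot\}.$$
By (7), $\gamma K_{t(u)}\le\|L(u)\|+C_{\mathcal Z}e_{t(u)}$. So $K_{t(u)}/\sqrt u$ is bounded in $L^2$. By Cauchy–Schwarz and Brownian scaling, the measures $\nu^z_u$ are tight and have bounded mass.

Pass to a subsequence along which $\nu_u^z$ converges weakly to some $\nu^z$ for every $z$. At a mistake on $z$ in round $t$, (7) gives $0\le\langle X(Q_t),z\rangle\le C_{\mathcal Z}e_t$. By (11), $\nu^z$ is therefore supported on $\mathcal W\cap z^\perp$.

*Step 2: An integral identity.* Let $\varphi$ be smooth and bounded, with bounded first and second derivatives. We claim that
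$$\sum_z\int\langle\nabla\varphi,z\rangle\,d\nu^z=\mathbb E\int_0^1\langle\nabla\varphi(X),dL\rangle.\tag{14}$$
Before the limit, the left side is $u^{-1/2}\mathbb E\sum_{t<t(u)}\langle\nabla\varphi(X(Q_t)/\sqrt u),\Delta_t\rangle$. By scaling, the right side is $u^{-1/2}\mathbb E\int_0^u\langle\nabla\varphi(X/\sqrt u),dL\rangle$.

Split $[0,u]$ at the points $u_k=ku/J$, and split the rounds at $t(u_k)$. On the $k$th piece, freeze the gradient at $X(u_k)/\sqrt u$ in both expressions. By (7), the two frozen sums differ by $O(Je_{t(u)}/\sqrt u)$.

The error from freezing is at most $(RK_{t(u)}+|L|(u))/\sqrt u$ times the oscillation of $\nabla\varphi(X(u\,\cdot)/\sqrt u)$ over subintervals of $[0,1]$ of length $1/J+1/u$. The first factor is bounded in $L^2$. The second tends to zero in $L^2$ as $u\to\infty$ and then $J\to\infty$, by scaling and path continuity. This proves (14).

By (12), $X(r)$ has density $p_r(x)=(2\pi\sigma^2r)^{-D/2}e^{-\|x\|^2/(2\sigma^2r)}/\omega(\mathcal W)$ on $\mathcal W$. This density solves $\partial_rp=\frac{\sigma^2}2\nabla^2p$. Its normal derivative vanishes on each facet, since $\langle x,n_F\rangle=0$ there. Itô's formula and Green's identity give
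$$\mathbb E\int_0^1\langle\nabla\varphi(X),dL\rangle=\mathbb E\varphi(X(1))-\varphi(0)-\frac{\sigma^2}2\int_0^1\mathbb E\nabla^2\varphi(X(r))\,dr=\sum_F\int\langle\nabla\varphi,n_F\rangle\,d\rho_F.\tag{15}$$
Here $\nabla^2$ is the Laplacian, and $\rho_F$ has density $\frac{\sigma^2}2\int_0^1p_r\,dr$ with respect to surface measure on $F$. Its total mass is $\sigma\omega(F)/(\sqrt{2\pi}\,\omega(\mathcal W))$.

*Step 3: Localizing to a face.* Let $\mathcal G$ be a proper face of $\mathcal W$, and let $P$ be the projection onto the orthogonal complement of its span. Take $\chi\in C_c^\infty$ with $\nabla\chi(0)=w^\star$, and put $\varphi(x)=a\chi(Px/a)$. As $a\to0$, the gradient converges boundedly to $Pw^\star\,\mathbf 1\{Px=0\}$. So (14) and (15) give
$$\sum_z\langle Pw^\star,z\rangle\,\nu^z(\mathcal G)=\sum_F\langle Pw^\star,n_F\rangle\,\rho_F(\mathcal G).\tag{16}$$

We show by induction on dimension that faces of codimension at least two carry no mass. This is the analogue of the boundary property in [19]. For such a face, the right side of (16) is zero. By induction, any mass of $\nu^z$ on $\mathcal G$ lies in its relative interior. If there is such mass, then $z\perp\mathcal G$ by Step 1, so $\langle Pw^\star,z\rangle=\langle w^\star,z\rangle\ge\gamma$. Thus every term on the left is nonnegative, and every $\nu^z(\mathcal G)$ vanishes.

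So all mass lies in relative interiors of facets, and $\nu^z$ can charge the facet $F$ only if $z\in\mathcal Z_F$. Taking $\mathcal G=F$ in (16) and dividing by $\langle w^\star,n_F\rangle>0$ gives $\sum_{z\in\mathcal Z_F}\|z\|\nu^z(F)=\rho_F(F)$. These conclusions hold along every convergent subsequence, which proves the theorem. ∎

## VII. Examples

We illustrate the results with two cases that can be solved in closed form.

*Orthogonal examples.* Let client $k$ hold $r_k$ times the $k$th basis vector, where $r_k>0$ and $k=1,\dots,D$. Noiseless synchronous IPM stops after one round at the direction $(r_1,\dots,r_D)$. The maximum-margin direction is $(1/r_1,\dots,1/r_D)$. For any $V>0$, the server's direction instead becomes uniform on the positive orthant, and $\widehat w_A$ converges to a multiple of $(1,\dots,1)$. The expected weighted number of mistakes of client $k$ is asymptotic to $\sigma\sqrt{2u/\pi}/r_k$.

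*A planar wedge.* Let $D=2$, and let two examples of norm $R$ cut out a wedge of angle $\theta<\pi$. The server's angle becomes uniform on the wedge, and the average converges to its bisector. Theorem 3 gives $\mathbb E[K_{t(u)}]\sim\sqrt{\pi Vu}/(R\theta)$. Adding examples that classify the whole closed wedge strictly correctly, apart from its apex, changes none of these limits.

## VIII. Discussion

Averaging algorithms usually favor the clients that participate most. Here that preference disappears in the limit, because a client's weight affects how quickly its constraints are restored but not where they lie. Theorem 3 shows the same effect in the mistake counts. A client that alone holds a facet accumulates the same weighted mistakes, to leading order on the noise clock, however small its participation probability is.

The results describe an existing protocol, and we do not claim that it is a fast sampler. The average $\widehat w_A$ mixes on a logarithmic clock. The model norm grows like $\sqrt t$, so transmit power must grow too, as it does in the model of [3]. For anisotropic noise, Remark 2 still gives tracking, but (12) no longer identifies the law. We have not determined whether the exponent $1/4$ in the uniform part of (4) is sharp.

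## IX. Conclusion

Over white noisy links, the distributed perceptron of [3] follows a Brownian motion reflected in the version cone, up to an error of optimal logarithmic order. Its current model is asymptotically a Gibbs classifier. Its logarithmic average converges to the Bayes point, and its mistake counts are determined to leading order by the solid angles of the cone and its facets.
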